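# Estimation of large covariance matrices under martingale change

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step forecasting of a $p\times p$ covariance matrix that changes as a martingale, with no limit on its speed. Losses are averaged over the $T$ dates. For every compact convex class of uniformly well-conditioned matrices, and data with Gaussian-type concentration, we determine the minimax squared Frobenius risk up to a factor $\log T$. It is governed by a Gaussian width and the diameter of the class. In this setting, a risk bound $an^{-\beta}$ for all i.i.d. sample sizes $n$, with $\beta<1/2$ and $a$ at least the squared diameter, survives martingale change up to a constant. For $\ell_q$-sparse matrices with $0\le q<1$ and sparsity $n_p$, we construct a thresholding estimator that uses several windows. Under bounded variances and conditional fourth moments, its mean squared error per row is at most of order $n_p\{T^{-1/2}+(\log(pT)/T)^{(2-q)/(3-q)}\}$ when $\log(pT)\le T$. This is minimax when also $p\ge\max(T,n_p^4)$. In polynomial dimension the bound extends, up to a logarithm, to thin-tailed mixing data with bounded, sparse and persistent random scaling that may depend on the noise in any way.

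**Keywords:** covariance matrix estimation, stochastic structural change, martingale, minimax risk, Gaussian width, thresholding.

**JEL classification:** C13; C14; C58.

## 1 Introduction

This paper asks how much accuracy is lost when a large covariance matrix changes randomly over time.

For a constant sparse matrix, thresholding was analysed by Bickel and Levina (2008) and shown to be rate optimal by Cai and Zhou (2012). Chen, Xu and Wu (2013) allowed smooth deterministic change. Dendramis, Giraitis and Kapetanios (2020), henceforth DGK, allowed stochastic change of random walk type, in the framework of Giraitis, Kapetanios and Yates (2014). With $n_p$ non-zero entries per row, their spectral norm rates are, up to logarithms, $n_pT^{-1/2}$ under stationarity, $n_pT^{-1/3}$ under deterministic change and $n_pT^{-1/4}$ under stochastic change. Bu, Li, Linton and Wang (2023) give related results for spot volatility matrices.

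These analyses control change through the size of its increments. The literature on non-stationary learning similarly bounds the variation of a path, or counts its nearly stationary segments; see Besbes, Gur and Zeevi (2015) and Huang and Wang (2025).

We use a different property of the random walk: it is a martingale. We place no bound on its increments beyond requiring that it stays in a class of matrices. This is a strong restriction in high dimension. A smooth deterministic path can replace its small entries by new ones again and again. A martingale can remove a small entry only at the risk of making it large, and a sparse matrix has room for few large entries.

Theorem 1 determines the minimax forecast risk, up to a factor $\log T$, for every compact convex class of well-conditioned matrices under Gaussian-type concentration. It shows that martingale change often costs only a constant factor. Consider, for example, well-conditioned matrices with bounded absolute row sums, and let $\log(pT)\le T\le p$. The minimax mean squared error per row has the following orders.

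| Change in the covariance matrix | Error |
|---|---|
| none | $(\log p/T)^{1/2}$ |
| entrywise increments at most $\lvert t-s\rvert/T$ | at least $(\log p/T)^{1/3}$ |
| entrywise increments at most $(\lvert t-s\rvert/T)^{1/2}$ | at least $(\log p/T)^{1/4}$ |
| any martingale | $(\log p/T)^{1/2}$ |

Theorems 4 and 5 treat the non-convex classes of Bickel and Levina. They give sharp rates for a simple estimator, allowing heavy tails and a predictable drift of bounded variation.

All our losses are averaged over time. A martingale can jump just before any given date, so our assumptions allow no counterpart of the fixed-date spectral norm bounds of DGK.

Several ingredients have earlier sources. The scalar rate $T^{-1/4}$ is classical; see Foster and Nelson (1996). Gaussian extremal problems for bounded martingales appear in Mertens and Zamir (1977) and De Meyer (2010). Our prior is built from a Bass martingale, as in Backhoff-Veraguas et al. (2020). Gaussian-smoothed potentials are used in online learning by McMahan and Orabona (2014). The exponential weighting argument follows Zhang (2006), and the entropy bound follows Yang and Barron (1999). One step iterates Maurey's averaging argument (Pisier, 1981). Local window selection goes back to Lepski (1991). To our knowledge, the minimax characterisation and the sparse rates under martingale change are new.

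Section 2 states the main results, Section 3 gives the inequalities behind them, and Section 4 concludes. Proofs are in the Supplement.

## 2 Estimation under martingale change

We observe $p$-vectors $y_1,\dots,y_T$, where $p,T\ge2$, and take their means to be zero. The targets are random matrices $\Sigma_t=(\sigma_{ij,t})$. A forecast $\widehat\Sigma_t$ is a function of $y_1,\dots,y_{t-1}$. Set $\mathcal F_{t-1}=\sigma(y_1,\dots,y_{t-1},\Sigma_1,\dots,\Sigma_t)$.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, Frobenius norm $|A|$ and spectral norm $\|A\|$. For a standard Gaussian vector $G$ in $\mathbb S$, the Gaussian width of a set is $w(\mathcal A)=E\max_{A\in\mathcal A}\langle A,G\rangle$. We write $[x]_a=\max(-a,\min(x,a))$, and use $c,C$ for generic positive constants.

**Estimation over convex classes.** Fix $\mu\in(0,1)$. Let $\mathcal K$ be a compact convex set of matrices with eigenvalues in $[\mu,1]$, and let $D$ be its Frobenius diameter.

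**Assumption M.** (i) $\Sigma_t\in\mathcal K$ and $E[\Sigma_{t+1}\mid\Sigma_1,\dots,\Sigma_t]=\Sigma_t$.

(ii) $E[y_ty_t'\mid\mathcal F_{t-1}]=\Sigma_t$ and, for a fixed $b\ge4$,
$$E[\exp\langle A,y_ty_t'-\Sigma_t\rangle\mid\mathcal F_{t-1}]\le\exp(b|A|^2)\quad\text{for all }A\in\mathbb S,\ \|A\|\le1/b.$$

Part (ii) holds when $y_t$ is conditionally $N(0,\Sigma_t)$. Feedback from past observations to $\Sigma_t$ is allowed.

Define the minimax risk
$$\mathcal R_T=\inf_{\widehat\Sigma}\ \sup\ \frac1T\sum_{t=1}^TE|\widehat\Sigma_t-\Sigma_t|^2,$$
where the supremum is over all processes satisfying Assumption M. For a finite non-empty $\mathcal A\subset\mathbb S$, let $\epsilon(\mathcal A)$ be the largest distance from a point of $\mathcal K$ to $\mathcal A$. Put
$$\omega_T=\inf_{\mathcal A}\big\{T^{-1/2}w(\mathcal A)+\epsilon(\mathcal A)^2\big\}\le T^{-1/2}w(\mathcal K).$$

**Theorem 1** *For every such class $\mathcal K$ and all $p,T\ge2$,*
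$$c\Big(\frac{\omega_T}{\log T}+\frac{D^2}{T}\Big)\le\mathcal R_T\le C\Big(\omega_T+\frac{D^2}T\Big),\tag{1}$$
*where $c$ depends only on $\mu$ and $C$ only on $b$. The lower bound holds already for observations that are independent $N(0,\Sigma_t)$ given the path $(\Sigma_t)$.*

One stochastic volatility prior attains the upper bound for all martingales. Given $\mathcal A$, set
$$\Phi(s,x)=E\max_{A\in\mathcal A}\langle A,x+\sqrt{2T-s}\,G\rangle,\qquad F=\nabla_x\Phi,\qquad0\le s\le T.\tag{2}$$
For a continuous path $x$ in $\mathbb S$, let $V_t(x)$ be the projection onto $\mathcal K$ of $\int_{t-1}^tF(s,x_s)ds$. Let $\Pi_0$ be Wiener measure and $\eta=1/(8b)$. Take any $\widehat\Sigma_1\in\mathcal K$ and
$$\widehat\Sigma_{t+1}=\int V_t\,d\Pi_t,\qquad d\Pi_t\propto\exp\Big(-\eta\sum_{k\le t}|y_ky_k'-V_k|^2\Big)d\Pi_0.\tag{3}$$

Theorem 1 converts stationary rates into time-varying ones. Let $\mathcal S_n$ be the minimax squared Frobenius risk for a fixed $\Sigma\in\mathcal K$ and $n$ i.i.d. $N(0,\Sigma)$ observations.

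**Corollary 2** *Let $\mathcal K$ be as in Theorem 1 and $0<\beta<1$. Suppose that $D^2\le a$ and $\mathcal S_n\le an^{-\beta}$ for all $n\ge1$. Then, with $C=C(\mu,b,\beta)$,*
$$\mathcal S_T\le\mathcal R_T\le Ca\begin{cases}T^{-\beta},&\beta<1/2,\\T^{-1/2}\log T,&\beta=1/2,\\T^{-1/2},&\beta>1/2.\end{cases}$$

**Example 3** a) Let $\mathcal K_1$ consist of the matrices with eigenvalues in $[1/4,1]$ and absolute row sums at most 2. Then $w(\mathcal K_1)\le2pE\max_{i,j}|G_{ij}|$ and $D^2\le p$, so $\mathcal R_T/p\le C\sqrt{\log p/T}$.

b) Consider the weak factor class $I/2+\Lambda$, where $\Lambda$ has eigenvalues in $[0,1/2]$ and trace at most $\tau$. Its width is at most $\tau E\|G\|$ and $D^2\le\tau$, so $\mathcal R_T\le C\tau\sqrt{p/T}$.

**Thresholding with several windows.** We now drop convexity and the eigenvalue bounds, and allow a drift. Let $n_p\ge1$, with the convention $0^0=0$.

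**Assumption S.** The $\Sigma_t$ are positive semidefinite with diagonal entries at most 1. For every row $i$,
$$\max_t\sum_jE|\sigma_{ij,t}|^q\le n_p,\qquad\sum_j\sum_{t<T}E\big|E[\sigma_{ij,t+1}-\sigma_{ij,t}\mid\Sigma_1,\dots,\Sigma_t]\big|\le n_p.$$

The second sum vanishes for a martingale. The sparsity pattern may change over time. We consider two alternative assumptions on the data.

**Assumption F.** $E[y_ty_t'\mid\mathcal F_{t-1}]=\Sigma_t$ and $E[y_{it}^4\mid\mathcal F_{t-1}]\le b$.

**Assumption H.** $y_t=H_tx_t$ and $\Sigma_t=H_t\operatorname{var}(x_t)H_t'$. For fixed $\alpha,c_0>0$ and $b\ge4$:

(i) $x_t$ has mean zero, strong mixing coefficients at most $be^{-c_0k}$ at lag $k$, and $E\exp(c_0|x_{it}|^\alpha)\le b$.

(ii) Each row of $H_t=(h_{ik,t})$ vanishes outside at most $b$ positions that do not depend on $t$. Moreover $|h_{ik,t}|\le b$ and
$$|h_{ik,t}-h_{ik,s}|\le(|t-s|/T)^{1/2}h_{ik,ts},\qquad E\exp(c_0h_{ik,ts}^\alpha)\le b.$$

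(iii) $p\le T^b$.

Assumption H is a bounded, thin-tailed version of the DGK model. As in that model, the dependence between $(H_t)$ and $(x_t)$ is unrestricted.

Put $\lambda=\log(pT)$ and $\delta=(\lambda/T)^{1/(3-q)}$. Set $v=1$ under Assumption F and $v=\lambda$ under Assumption H. To each level $\ell\in\{1,1/2,1/4,\dots\}$ with $\ell\ge\delta$, attach the window
$$m_\ell=\big\lceil\sqrt{vT}\,\ell^{-(1+q)/2}+\kappa\lambda\ell^{-2}\big\rceil,\tag{4}$$
where $\kappa$ is a tuning constant.

For entry $(i,j)$, let $z_s=y_{is}y_{js}$, with $z_s=0$ for $s\le0$. Let $\bar z_{t,\ell}$ be the average of $z_s$ over $t-m_\ell\le s<t$. Under Assumption F, let $\tilde z_{t,\ell}$ be the same average of $[z_s]_{8b/\ell}$. Under Assumption H, let $\tilde z_{t,\ell}=\bar z_{t,\ell}$. Define
$$\widehat\sigma_{ij,t}=[\bar z_{t,\hat\ell}]_{4\hat\ell},\qquad\hat\ell=\max\{\ell:|\tilde z_{t,\ell}|>\ell\},\tag{5}$$
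and set $\widehat\sigma_{ij,t}=0$ if no level qualifies. Thus large entries receive short windows and small entries receive long ones. With running sums, each date takes $O(p^2\log T)$ operations.

For $r\in\{1,2\}$, the loss in row $i$ is
$$L_{r,i}=\frac1T\sum_{t=1}^T\sum_{j=1}^pE|\widehat\sigma_{ij,t}-\sigma_{ij,t}|^r.$$

**Theorem 4** *Let $0\le q<1$, $\lambda\le T$ and $r\in\{1,2\}$, and let Assumption S hold. For sufficiently large $\kappa$, the forecast (5) satisfies*
$$\max_iL_{r,i}\le Cn_p\big\{(v/T)^{r/4}+(\lambda/T)^{(r-q)/(3-q)}\big\},\tag{6}$$
*with an additional factor $\log T$ if $(r,q)=(1,1/3)$, in each of the following cases.*

*(i) Assumption F holds and $v=1$.*

*(ii) Assumption H holds, $v=\lambda$ and $T$ is sufficiently large.*

*The constant $C$ depends only on $q$, $\kappa$ and the constants in Assumption F or H.*

The case $r=1$ controls forecasts of portfolio variance. For every non-random unit vector $u$, the inequality $2|u_iu_j|\le u_i^2+u_j^2$ gives
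$$\frac1T\sum_tE|u'(\widehat\Sigma_t-\Sigma_t)u|\le\max_iL_{1,i}.$$

**Lower bounds.** In the next theorem, $\sigma_{ii,t}\le1$ and $\sum_j|\sigma_{ij,t}|^q\le n_p$ hold surely. The observations are independent $N(0,\Sigma_t)$ given the path.

**Theorem 5** *Let $0\le q\le1$, $r\in\{1,2\}$, $2\le n_p\le p^{1/4}$ and $\lambda\le T\le p$, with $T$ sufficiently large.*

*(i) There is a martingale for which every forecast satisfies*
$$p^{-1}\sum_iL_{r,i}\ge cn_p\big\{T^{-r/4}+(\lambda/T)^{(r-q)/(3-q)}\big\}.$$

*(ii) Let $\gamma\in\{1/2,1\}$. For every forecast there is a deterministic path with $|\sigma_{ij,t}-\sigma_{ij,s}|\le(|t-s|/T)^\gamma$ for which*
$$p^{-1}\sum_iL_{r,i}\ge cn_p(\lambda/T)^{(r-q)\gamma/(2\gamma+1)}.$$

*For $q=1$, $r=2$ and $n_p=2$, the paths can be taken in $\mathcal K_1$, and the martingale can be taken constant in time.*

Part (i) shows that (6) is sharp under Assumption F in this range. Part (ii) is of a standard type and serves as a comparison. In polynomial dimension, the mean squared error under martingale change is of order $n_pT^{-1/2}$ for every $q<1$. This is polynomially smaller than square-root smoothness permits when $q>0$, and than Lipschitz smoothness permits when $q>1/2$. Theorem 5 and Example 3a give the table in Section 1.

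**Example 6** Let $\Sigma_t=H_t\Omega H_t'$ have diagonal entries at most 1, where $\Omega$ is a fixed correlation matrix. Suppose each row and column of $H_t$ has a bounded number of non-zero entries, in fixed positions. Let these entries be functions of the coordinates of a random walk $T^{-1/2}\sum_{s\le t}\xi_s$, whose i.i.d. vector steps have mean zero and unit variances. Suppose the functions and their first two derivatives are uniformly bounded. By Taylor's formula, each product of two entries has drift $O(1/T)$ per date. Hence Assumption S holds with $n_p=C\max_i\sum_j|\Omega_{ij}|^q$.

## 3 Inequalities for martingales and scaled sums

The first result shows that every martingale in $\mathcal K$ can be followed by $F(s,S_s)$, where $S$ is a Brownian motion with a drift of small energy.

**Lemma 1** *Let Assumption M(i) hold, and let $W$ be a standard Brownian motion in $\mathbb S$, independent of $(\Sigma_t,y_t)_t$. Define $S_0=0$ and*
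$$dS_s=e_s\,ds+dW_s,\qquad e_s=\Sigma_{\lceil s\rceil}-F(s,S_s).$$
*Then*
$$J:=E\int_0^T|e_s|^2ds\le2\sqrt{2T}\,w(\mathcal A)+T\epsilon(\mathcal A)^2.\tag{7}$$

The second is a variant of Doob's upcrossing inequality and Tanaka's formula. It limits movement near zero by a first moment, which can be summed along a sparse row.

**Lemma 2** *Let $\theta_1,\dots,\theta_T$ be integrable and adapted to $(\mathcal G_t)$, with $\theta_t=0$ for $t\le0$. Put*
$$\Gamma=E|\theta_T|+\sum_{t=1}^{T-1}E\big|E[\theta_{t+1}-\theta_t\mid\mathcal G_t]\big|.$$
*For $\ell>0$ and an integer $m\ge1$, let $\phi_t=[\theta_t]_{8\ell}$. Let $\chi_t$ indicate that the range of $\phi_{t-m},\dots,\phi_t$ is at least $\ell/4$. Then*
$$\sum_{t=1}^TE(\phi_t-\phi_{t-m})^2\le16m\ell\Gamma,\qquad\sum_{t=1}^TE\chi_t\le1024\,m\Gamma/\ell.\tag{8}$$

Our windows can be much longer than $\sqrt T$, where the random scaling inequality of DGK no longer gives square-root growth. The third result covers such windows.

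**Lemma 3** *Under Assumption H, with probability at least $1-C(pT)^{-2}$, all $i,j$ and all intervals $\mathcal I\subset\{1,\dots,T\}$, of any length $m$, satisfy*
$$\Big|\sum_{t\in\mathcal I}(y_{it}y_{jt}-\sigma_{ij,t})\Big|\le C\big(\sqrt{m\lambda}+\lambda^C+\lambda^Cm/\sqrt T\big).\tag{9}$$

## 4 Conclusion

In high dimension, the size of its increments can greatly overstate the difficulty of stochastic change. Under martingale change, the time-averaged risk over a well-conditioned convex class is governed by its Gaussian width and diameter, and it can be of the same order as under stationarity.

We have not closed the factor $\log T$ in (1), and we make no claim that (3) can be computed efficiently. The estimator (5) is inexpensive, but a data-driven choice of its tuning constants remains to be analysed.

# Supplement

Section A proves the lemmas of Section 3, and Section B proves the results of Section 2. Section C contains auxiliary results. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information.

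## A. Proofs of the inequalities

**Proof of Lemma 1.** On $[0,T]$ the function $\Phi$ is smooth and solves $\partial_s\Phi+\frac12\Delta\Phi=0$. Its gradient $F$ is bounded and Lipschitz in $x$, so the equation for $S$ has a unique strong solution. Itô's formula, applied conditionally on $(\Sigma_t)$, gives
$$E\int_0^T\langle F(s,S_s),e_s\rangle ds=E\Phi(T,S_T)-\sqrt{2T}\,w(\mathcal A).$$
For $s\in(t-1,t]$, $e_s$ is a function of $W$ and $\Sigma_1,\dots,\Sigma_t$. The martingale property therefore gives $E\langle\Sigma_t,e_s\rangle=E\langle\Sigma_T,e_s\rangle$. Hence
$$J=E\int_0^T\langle\Sigma_T,e_s\rangle ds-E\Phi(T,S_T)+\sqrt{2T}\,w(\mathcal A).\tag{A.1}$$

Let $A$ be a point of $\mathcal A$ nearest to $\Sigma_T$. It is independent of $W$, so by Jensen's inequality in (2),
$$E\int_0^T\langle A,e_s\rangle ds=E\langle A,S_T\rangle\le E\Phi(T,S_T).$$
Also $E\int_0^T\langle\Sigma_T-A,e_s\rangle ds\le T\epsilon(\mathcal A)^2/2+J/2$. Substituting both bounds in (A.1) proves (7). □

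**Proof of Lemma 2.** Let $\psi(x)=\int_0^x[u]_{8\ell}\,du$. This function is convex with 1-Lipschitz derivative, so
$$\tfrac12(\psi'(y)-\psi'(x))^2\le\psi(y)-\psi(x)-\psi'(x)(y-x).$$
Sum this inequality along stopping times $0=\tau_0\le\dots\le\tau_N=T$. The right side sums to $\psi(\theta_T)-\sum_{t=1}^{T-1}g_t(\theta_{t+1}-\theta_t)$, where $g_t$ is $\mathcal G_t$-measurable and $|g_t|\le8\ell$. Since $\psi(x)\le8\ell|x|$,
$$\sum_kE(\phi_{\tau_{k+1}}-\phi_{\tau_k})^2\le16\ell\Gamma.\tag{A.2}$$
Applying (A.2) to each residue class modulo $m$ gives the first bound.

For the second, consider the successive times at which $\phi$ has moved by at least $\ell/8$ since the preceding such time, starting from time 0. By (A.2), their expected number is at most $1024\,\Gamma/\ell$. If $\chi_t=1$, one of them lies in $(t-m,t]$. Each lies in at most $m$ such intervals. □

**Proof of Lemma 3.** Fix $k,l$ and put $\zeta_t=x_{kt}x_{lt}-Ex_{kt}x_{lt}$. By Lemma 1 of DGK, a sum of $m\ge2$ consecutive $\zeta_t$ exceeds $z$ in absolute value with probability at most
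$$C\exp(-cz^2/m)+C\exp\{-c(z/\log^2m)^{\gamma}\}.$$
Here $c,C,\gamma>0$ depend only on the mixing and tail constants. Single terms and the variables $h_{ik,ts}$ are controlled by their tail assumptions.

Put $g_t=h_{ik,t}h_{jl,t}$. By a union bound, with the stated probability,
$$\Big|\sum_{t\in\mathcal J}\zeta_t\Big|\le C(\sqrt{\lambda\,\#\mathcal J}+\lambda^C),\qquad|g_t-g_s|\le C\lambda^C\sqrt{|t-s|/T}$$
for all indices, dates and intervals $\mathcal J$.

Bisect $\mathcal I$ repeatedly, as evenly as possible, down to single points. Let $\mathcal J^+$ be the parent of a subinterval $\mathcal J$, and let $g_{\mathcal J}$ be the value of $g$ at the left end of $\mathcal J$. Then
$$\sum_{t\in\mathcal I}g_t\zeta_t=g_{\mathcal I}\sum_{t\in\mathcal I}\zeta_t+\sum_{\mathcal J}(g_{\mathcal J}-g_{\mathcal J^+})\sum_{t\in\mathcal J}\zeta_t.$$
The first term is at most $C(\sqrt{m\lambda}+\lambda^C)$. Since $\#\mathcal J^+\le3\#\mathcal J$, the term for $\mathcal J$ is at most $C\lambda^C\#\mathcal J/\sqrt T$. There are $O(\lambda)$ generations, each of total length at most $m$. Summing over the at most $b^2$ relevant pairs $(k,l)$ gives (9). □

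## B. Proofs of the main results

**Proof of Theorem 1: upper bound.** Put $\xi_t=y_ty_t'-\Sigma_t$ and $d_t(x)=V_t(x)-\Sigma_t$, so that $\|d_t\|\le1$. Define
$$l_t=|d_t|^2-2\langle d_t,\xi_t\rangle,\qquad Z_t=\int e^{-\eta l_t}d\Pi_{t-1}.$$
Then $d\Pi_t=Z_t^{-1}e^{-\eta l_t}d\Pi_{t-1}$. For each path $x$, Assumption M(ii) gives
$$E[e^{-\eta l_t}\mid\mathcal F_{t-1}]\le e^{-\eta|d_t|^2+4b\eta^2|d_t|^2}=e^{-\eta|d_t|^2/2}.$$
Hence $E[Z_t\int e^{\eta|d_t|^2/2}d\Pi_t]\le1$. By Jensen's inequality,
$$\tfrac\eta2E|\widehat\Sigma_{t+1}-\Sigma_t|^2\le-E\log Z_t.\tag{B.1}$$

Let $Q$ be the conditional law of the process $S$ of Lemma 1 given $(\Sigma_t,y_t)_t$. The variational formula for relative entropy gives
$$-\sum_t\log Z_t=-\log\int e^{-\eta\sum_tl_t}d\Pi_0\le\mathrm{KL}(Q\|\Pi_0)+\eta\int\sum_tl_t\,dQ.$$
By Girsanov's theorem, $E\,\mathrm{KL}(Q\|\Pi_0)=J/2$. The matrix $d_t(S)$ is a function of $W,\Sigma_1,\dots,\Sigma_t$, so $E\langle d_t(S),\xi_t\rangle=0$. Projection onto $\mathcal K$ is a contraction, so $|d_t(S)|^2\le\int_{t-1}^t|e_s|^2ds$. Summing (B.1) now yields
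$$\sum_tE|\widehat\Sigma_{t+1}-\Sigma_t|^2\le(8b+2)J.$$

Martingale increments are orthogonal, so $\sum_{t<T}E|\Sigma_{t+1}-\Sigma_t|^2\le D^2$. Therefore
$$\sum_tE|\widehat\Sigma_t-\Sigma_t|^2\le3D^2+(16b+4)J.$$
Apply Lemma 1 and take the infimum over $\mathcal A$. □

**Proof of Theorem 1: lower bound.** Assume $D>0$. Let $\mathcal R\le\mathcal R_T$ be the minimax risk in the Gaussian submodel. For each martingale law, the cumulative error of the best forecast is at most $T\mathcal R$. Taking $\Sigma_1$ uniform on two points at distance $D$ gives
$$D^2\le4T\mathcal R.\tag{B.2}$$

*Step 1: a net.* Let $\epsilon=4\sqrt{\mathcal R}$. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\mathcal K$, and let $\pi$ be a nearest point map onto it. Consider a martingale that is constant in time and uniform on $\mathcal N$.

By Lemma C1(ii), $T$ observations carry information at most $CT\mathcal R$ about its value, and estimate it with mean squared error at most $\mathcal R$. Nearest point decoding then errs with probability at most $1/4$. Lemma C2(i) gives
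$$\log\#\mathcal N\le CT\mathcal R.\tag{B.3}$$
Since $\omega_T\le T^{-1/2}w(\mathcal N)+16\mathcal R$, it remains to prove
$$w(\mathcal N)\le CK\sqrt T\,\mathcal R,\qquad K=\lfloor\log_2T\rfloor.\tag{B.4}$$

Let $B$ be a standard Brownian motion in $\mathbb S$, and let $X$ maximise $\langle A,B_2\rangle$ over $A\in\mathcal N$. By convexity, $M_s=E[X\mid B_s]$ is a martingale in $\mathcal K$ for $0\le s\le2$. Fix $s\in[1,2]$. Since $E[B_s\mid B_2]=sB_2/2$,
$$s^{-1}E\langle X,B_s\rangle=w(\mathcal N)/\sqrt2.\tag{B.5}$$

*Step 2: replacing $X$ by $\pi(M_s)$.* Set $X_0=X$. Given the joint law of $(X_j,B_s)$, let $X_j'$ be a conditionally independent copy of $X_j$ given $B_s$. Put
$$\bar X_j=(X_j+X_j')/2,\qquad X_{j+1}=\pi(\bar X_j).$$
The variable $X_{j+1}-\bar X_j$ has norm at most $\epsilon$ and takes at most $(\#\mathcal N)^2$ values. By Lemma C1(i) and (B.3),
$$|E\langle X_{j+1}-X_j,B_s\rangle|=|E\langle X_{j+1}-\bar X_j,B_s\rangle|\le C\sqrt T\,\mathcal R.$$

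Averaging preserves the conditional mean and halves the conditional variance. Hence $|E[X_j\mid B_s]-M_s|\le j\epsilon$, and $\nu_j^2=E|X_j-E[X_j\mid B_s]|^2$ satisfies $\nu_{j+1}\le\nu_j/\sqrt2+\epsilon$. By (B.2), $\nu_0\le\epsilon\sqrt T/2$, so $\nu_K\le5\epsilon$.

Thus $X_K-\pi(M_s)$ has $L^2$ norm at most $(K+6)\epsilon$. It also takes at most $(\#\mathcal N)^2$ values. One more use of Lemma C1(i), together with the $K$ preceding bounds, gives
$$|E\langle X-\pi(M_s),B_s\rangle|\le CK\sqrt T\,\mathcal R.\tag{B.6}$$

*Step 3: sampling $M$ at different speeds.* For $j=0,\dots,K$, let $h_j=2^{-j}$ and $n_j=\lfloor Th_j\rfloor$. Then $n_j\ge Th_j/2$ and $n_K=1$. Given $B$, draw i.i.d. $N(0,M_s)$ observations, and let $Y_n$ denote the first $n$ of them. Define
$$f_j=E[M_s\mid B_{s-h_j},Y_{n_j}],\qquad g_j(s)=\frac1{Th_j}\sum_{n=0}^{n_j-1}E\big|M_s-E[M_s\mid B_{s-h_j},Y_n]\big|^2.$$
Lemma C1(ii) gives
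$$E|M_s-f_j|^2\le2g_j,\qquad I(M_s;Y_{n_j}\mid B_{s-h_j})\le CTh_jg_j.\tag{B.7}$$

For $a\in[1,1+h_j]$, consider the martingale that takes the values $M_{a+ih_j}$, $i=0,\dots,2^j-1$, for $n_j$ dates each and then stays constant. During block $i$, reveal to the forecaster the path of $B$ up to time $a+(i-1)h_j$. This can only reduce the best error. By the Markov property, only the last revealed value and the observations of the current block then matter. Hence $\sum_iTh_jg_j(a+ih_j)\le T\mathcal R$. Integrating over $a$ gives
$$\int_1^2g_j(s)\,ds\le\mathcal R.\tag{B.8}$$

*Step 4: comparing consecutive speeds.* Put $\rho_j=h_j^{-1}E\langle f_j,B_s-B_{s-h_j}\rangle$. For $j<K$, let $\Delta=B_s-B_{s-h_{j+1}}$. Its conditional mean given $(B_{s-h_j},B_s,Y_{n_j})$ is $(B_s-B_{s-h_j})/2$. Therefore
$$\rho_j-\rho_{j+1}=h_{j+1}^{-1}E\langle f_j-f_{j+1},\Delta\rangle.$$
The pair $Z=(B_{s-h_j},B_{s-h_{j+1}})$ is independent of $\Delta$, and $f_j-f_{j+1}$ is a function of $(Z,Y_{n_j})$. The observations depend on $B$ only through $M_s$, so the chain rule gives
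$$I(\Delta;Y_{n_j}\mid Z)\le I(M_s;Y_{n_j}\mid B_{s-h_j}).$$
By Lemma C1(i) and (B.7),
$$|\rho_j-\rho_{j+1}|\le C\sqrt T(g_j+g_{j+1}).\tag{B.9}$$

In $\rho_K$ we may replace $f_K$ by $f_K-M_{s-h_K}$. Since $n_K=1$, this difference has second moment at most $E|M_s-M_{s-h_K}|^2=Th_Kg_K\le2g_K$. The same lemma gives
$$|\rho_K|\le C\sqrt T\,g_K.\tag{B.10}$$

Finally, $s^{-1}E\langle\pi(M_s),B_s\rangle=E\langle\pi(M_s),B_s-B_{s-1}\rangle$. Apply Lemma C1(i) to $\pi(M_s)-f_0$, with $Z=B_{s-1}$ and $U=(\pi(M_s),Y_T)$. The second moment is at most $2\epsilon^2+4g_0$, and the information is at most $\log\#\mathcal N+CTg_0$. Hence
$$|s^{-1}E\langle\pi(M_s),B_s\rangle-\rho_0|\le C\sqrt T(\mathcal R+g_0).\tag{B.11}$$

Combining (B.5), (B.6) and (B.9)–(B.11),
$$w(\mathcal N)\le C\sqrt T\Big(K\mathcal R+\sum_{j=0}^Kg_j(s)\Big).$$
Integrate over $s\in[1,2]$ and use (B.8). This proves (B.4). □

**Proof of Corollary 2.** The average of the $T$ forecasts is an estimator of a constant matrix, so $\mathcal S_T\le\mathcal R_T$ by convexity.

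Put $\epsilon_k=2^{-k}\sqrt a$. Consider an $\epsilon_{k+1}$-separated subset of $\mathcal K$ within distance $\epsilon_k$ of a point of $\mathcal K$. For $n=\lceil4^{(k+3)/\beta}\rceil$ we have $\mathcal S_n\le\epsilon_k^2/64$. A uniform element of the subset can therefore be decoded from $n$ observations with error probability at most $1/4$. By (C.1), these observations carry information at most $Cn\epsilon_k^2$. Lemma C2(i) bounds the log-cardinality of the subset by $Ca4^{k(1/\beta-1)}$.

Start from a single point and refine each ball in turn. This gives $\epsilon_k$-nets $\mathcal A_k$ with $\log\#\mathcal A_{k+1}\le Ca4^{k(1/\beta-1)}$, where each point of $\mathcal A_{k+1}$ is within $\epsilon_k$ of $\mathcal A_k$. Hence
$$w(\mathcal A_K)\le\sum_{k<K}\epsilon_k\sqrt{2\log\#\mathcal A_{k+1}}\le Ca\sum_{k<K}2^{k(1/\beta-2)}.$$
Take the smallest $K$ with $4^K\ge T^\beta$, and apply Theorem 1. □

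**Proof of Theorem 4.** Fix an entry and write $\theta_t=\sigma_{ij,t}$, with $\theta_t=0$ for $t\le0$. A bar denotes the average over $t-m_\ell\le s<t$. Since $T=\lambda\delta^{q-3}$, definition (4) gives
$$\sqrt T\le m_\ell\le C\lambda\delta^{-2}.\tag{B.12}$$

*Step 1: the noise.* For each entry and date, we find an event $\mathcal E$ with $P(\mathcal E^c)\le C(pT)^{-2}$ such that, at all levels,
$$|\tilde z_{t,\ell}-\bar\theta_{t,\ell}|\le\ell/4\ \text{ on }\mathcal E,\qquad E[(\bar z_{t,\ell}-\bar\theta_{t,\ell})^2;\,\mathcal E\cap O_{t,\ell}]\le\frac{Cv}{m_\ell}P(O_{t,\ell}),\tag{B.13}$$
where $O_{t,\ell}=\{|\theta_{t-m_\ell}|\ge\ell/2\}$.

Under Assumption F, truncation changes each conditional mean by at most $\ell/8$. The centred truncated terms are bounded by $16b/\ell$ and have conditional variance at most $b$. The martingale Bernstein inequality of Freedman (1975) shows that their average exceeds $\ell/8$ in absolute value with probability at most $2\exp(-cm_\ell\ell^2/b)$. For large $\kappa$, a union bound over levels gives the first claim. The second follows from orthogonality of martingale differences, because $O_{t,\ell}$ is empty or belongs to $\mathcal F_{t-m_\ell-1}$.

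Under Assumption H, let $\mathcal E$ be the event of Lemma 3. We have $\lambda=O(\log T)$ and $2/(3-q)<1$. So (9) and (B.12) give $|\bar z_{t,\ell}-\bar\theta_{t,\ell}|\le C'\sqrt{\lambda/m_\ell}$ for large $T$, with $C'$ independent of $\kappa$. Both claims follow when $\kappa\ge16C'^2$.

The error never exceeds 5. The events $\mathcal E^c$ therefore contribute at most $C/T^2$ to a row loss.

*Step 2: a pathwise bound.* Define $\phi_{t,\ell}$ and $\chi_{t,\ell}$ as in Lemma 2, with $m=m_\ell$. On $\mathcal E$,
$$\begin{aligned}|\widehat\sigma_{ij,t}-\theta_t|^r\le{}&|\theta_t|^r1\{|\theta_t|<4\delta\}+C\sum_\ell\ell^r\chi_{t,\ell}\\&+C\sum_\ell\big(|\bar\phi_{t,\ell}-\phi_{t,\ell}|^r+|\bar z_{t,\ell}-\bar\theta_{t,\ell}|^r\big)1_{O_{t,\ell}}.\end{aligned}\tag{B.14}$$
There are three cases.

(a) No level is selected and $|\theta_t|<4\delta$. The first term covers this case.

(b) Either no level is selected and $|\theta_t|\ge4\delta$, or $|\theta_t|>4\hat\ell$. There is then a level with $2\ell<|\theta_t|\le4\ell$, and its test failed. By (B.13), $|\bar\theta_{t,\ell}|\le5\ell/4$, which forces $\chi_{t,\ell}=1$. The error is at most $8\ell$.

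(c) A level $\ell=\hat\ell$ is selected and $|\theta_t|\le4\ell$. The error is at most $8\ell$, which suffices if $\chi_{t,\ell}=1$. Otherwise $\phi$ and $\theta$ agree throughout the window. Since $|\bar\theta_{t,\ell}|>3\ell/4$, the event $O_{t,\ell}$ occurs. Clipping at $4\ell$ cannot increase the distance to $\theta_t$, so the last sum covers the error.

*Step 3: summation.* Fix a row and let $\mathsf E$ denote $T^{-1}\sum_t\sum_jE$. Put $N_\ell=n_p\ell^{-q}$ and $u_\ell=m_\ell\ell^{q-1}/T$. By (B.12), $u_\ell\le C$. Under Assumption S, the quantities $\Gamma$ of Lemma 2 sum to at most $2n_p$ along the row. Markov's inequality, Lemma 2 and convexity of the square give
$$\mathsf E1_{O_{t,\ell}}\le2N_\ell,\qquad\mathsf E\chi_{t,\ell}\le CN_\ell u_\ell,\qquad\mathsf E(\bar\phi_{t,\ell}-\phi_{t,\ell})^2\le CN_\ell\ell^2u_\ell.$$
By (B.13) and Hölder's inequality, level $\ell$ contributes at most
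$$CN_\ell\Big(\ell^2u_\ell+\frac v{m_\ell}\Big)^{r/2}\le Cn_p\Big\{\Big(\frac vT\Big)^{r/4}\ell^{r(1+q)/4-q}+\Big(\frac\lambda T\Big)^{r/2}\ell^{-q-r(1-q)/2}\Big\}.$$

The second term in braces sums over levels to at most $C\delta^{r-q}$. The first sums to at most $C(v/T)^{r/4}$ if $r=2$ or $q<1/3$. If $r=1$ and $q>1/3$, it sums to at most $C(v/T)^{1/4}\delta^{(1-3q)/4}\le C\delta^{1-q}$. If $(r,q)=(1,1/3)$, there are $O(\log T)$ equal terms.

Finally, the first term of (B.14) contributes at most $n_p(4\delta)^{r-q}$. This proves (6). □

**Proof of Theorem 5.** Put $m=\lfloor n_p/2\rfloor$ and $p'=\lfloor p/m\rfloor$. It suffices to construct examples in dimension $p'\ge p^{3/4}$ with $\sum_j|\sigma_{ij,t}|^q\le2$. Indeed, repeat each coordinate $m$ times and pad with zeros. The row sums are then at most $n_p$. The new matrix contains $m^2$ copies of the old one, so the lower bound per row is multiplied by at least $m/2$.

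Let $c_1\le1/8$ be a sufficiently small absolute constant.

*The first term in (i).* Use diagonal matrices with independent diagonal entries. Let $n=\lfloor\sqrt T\rfloor$, $\epsilon=c_1n^{-1/2}$, and take $n$ blocks of length $n$. Each entry starts from $1/2$. At the start of each block it takes a fair step $\pm\epsilon$, unless it has already left $(1/4,3/4)$.

By Kolmogorov's inequality, it leaves with probability at most $16c_1^2\le1/4$. Otherwise, given its previous value, the two possible laws of the block have relative entropy at most $Cn\epsilon^2\le1/2$. By Pinsker's inequality, each forecast in the block errs by at least $\epsilon$ with probability at least $1/4$. The loss is at least $cT^{-r/4}$.

*The second term in (i).* Take $\delta=(\lambda/T)^{1/(3-q)}$ and $\epsilon=c_1\delta$. Let $k$ and $A=\sum_{a=1}^kA^{(a)}$ be as in Lemma C3. Use $N=\lfloor\delta^{q-1}\rfloor$ rounds of length $\lfloor T/N\rfloor\le2\lambda\delta^{-2}$.

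In a fresh round, draw $A$ and a fair sign $s$ independently, and set $\Sigma_t=I/2+s\epsilon A$. Between rounds, for each $a$, move with probability $4\epsilon$ to $I/2+sA^{(a)}/4$ and stay there forever. With the remaining probability, start a fresh round. After round $N$, stay constant.

A fresh draw has mean $I/2$, and $\sum_a4\epsilon\cdot sA^{(a)}/4=s\epsilon A$. The process is therefore a martingale. Its eigenvalues lie in $[1/4,3/4]$, and its row sums of $q$-th powers are at most 2. All rounds take place with probability at least $1-4k\epsilon N\ge1/2$. In a fresh round, condition on the past and on $s$. Lemma C3 then gives a loss of at least $ck\epsilon^r\ge c\delta^{r-q}$ per row and date.

Taking the harder of the two martingales proves (i).

*Part (ii).* Take $\delta=(\lambda/T)^{\gamma/(2\gamma+1)}$ and rounds of length $n=\lfloor\lambda\delta^{-2}\rfloor=\lfloor T\delta^{1/\gamma}\rfloor$. Draw $A$ independently in each full round. At the $i$-th date of the round, set
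$$\Sigma_t=I/2+c_1\delta\,n^{-1}\min(i,n-i)A,$$
and set $\Sigma_t=I/2$ after the last full round. Entrywise increments are at most $c_1\delta\min(1,|t-s|/n)\le(|t-s|/T)^\gamma$.

On a fixed fraction of dates the coefficient of $A$ is at least $c_1\delta/4$. Lemma C3 gives an average loss of at least $c\delta^{r-q}$, so some realisation of the path has at least this loss.

For $q=1$ and $n_p=2$, the last two constructions lie in $\mathcal K_1$, and $N=1$. This proves the final assertion. □

## C. Auxiliary results

If $A$ and $B$ have eigenvalues in $[\mu,1]$, the formula for Gaussian relative entropy gives
$$\mathrm{KL}(N(0,A)\|N(0,B))\le C(\mu)|A-B|^2.\tag{C.1}$$
The next two lemmas are standard; compare Russo and Zou (2016) for Lemma C1(i).

**Lemma C1** *(i) Let $\Delta$ be distributed as $\sqrt h\,G$ and independent of $Z$. If $f\in\mathbb S$ is a function of $(Z,U)$, then*
$$(E\langle f,\Delta\rangle)^2\le2h\,I(\Delta;U\mid Z)\,E|f|^2.$$

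*(ii) Let $X\in\mathcal K$ be random. Given $(X,Z)$, let $Y_n$ be the first $n$ of a sequence of i.i.d. $N(0,X)$ observations. Then $r_n=E|X-E[X\mid Z,Y_n]|^2$ is non-increasing, and $I(X;Y_n\mid Z)\le C\sum_{i=0}^{n-1}r_i$.*

**Proof.** (i) Apply the variational formula for relative entropy to linear functions. It shows that the squared norm of the mean of any law is at most $2h$ times its relative entropy with respect to the law of $\Delta$. Use this for the conditional law of $\Delta$ given $(Z,U)$, and apply the Cauchy–Schwarz inequality.

(ii) Further conditioning cannot increase the mean squared error. Given $(Z,Y_i)$, the information in observation $i+1$ is at most $E\,\mathrm{KL}(N(0,X)\|N(0,E[X\mid Z,Y_i]))$. Now use (C.1) and the chain rule. □

**Lemma C2** *(i) If $X$ is uniform on $N$ points and can be decoded from $U$ with error probability at most $1/4$, then $\log N\le6I(X;U)$.*

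*(ii) If sets $\mathcal B(u)$ satisfy $\sup_uP(X\in\mathcal B(u))\le\varrho<1$, then*
$$P(X\in\mathcal B(U))\le\frac{I(X;U)+\log2}{\log(1/\varrho)}.$$

**Proof.** For $N\ge2$, Fano's inequality gives $I(X;U)\ge\log N-0.57-\frac14\log(N-1)\ge\frac16\log N$. For (ii), apply the data processing inequality to the indicator of $X\in\mathcal B(U)$, under the joint law and under the product of the marginals. □

For the last lemma, let $T\le p$, $p'\ge p^{3/4}$, $T^{-1/2}\le\delta\le1$ and $0\le q\le1$. Put $k=\lfloor\delta^{-q}\rfloor$ and $d=\lfloor p'/(2k)\rfloor$. Let $\mathsf P$ be a $k\times k$ array of independent uniform $d\times d$ permutation matrices, and let
$$A=\begin{pmatrix}0&\mathsf P\\\mathsf P'&0\end{pmatrix},$$
padded with zeros to size $p'$. Keeping only the $a$-th cyclic block diagonal of $\mathsf P$ defines $A^{(a)}$. Then $A=\sum_{a=1}^kA^{(a)}$. Each $A^{(a)}$ has norm 1 and at most one non-zero entry per row.

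**Lemma C3** *Let $T$ be sufficiently large and $c_1$ sufficiently small. Given $A$, suppose we have at most $2\lambda\delta^{-2}$ independent observations $N(0,I/2+\epsilon_tA)$, with known $|\epsilon_t|\le c_1\delta$. For any known $\epsilon\ne0$ and $r\in\{1,2\}$, every estimator of $\Sigma=I/2+\epsilon A$ satisfies*
$$\frac1{p'}\sum_{i,j}E|\widehat\sigma_{ij}-\sigma_{ij}|^r\ge ck|\epsilon|^r.$$

**Proof.** Since $k\le\sqrt T$, we have $d\ge\lfloor p^{1/4}/2\rfloor$, so $\log d\ge c\lambda$. Put $N=k^2d$, the total number of rows in the blocks of $\mathsf P$. By (C.1), the observations carry information at most $Cc_1^2\lambda N$.

Round the relevant entries of $\widehat\Sigma/\epsilon$ to $\{0,1\}$ to estimate $\mathsf P$. Two arrays within Hamming distance $N/4$ of the same matrix differ in at most $N/4$ of their $N$ block rows. Such a Hamming ball therefore has prior probability at most
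$$\frac{2^Nd^{N/4}}{(d!)^{k^2}}\le(2e\,d^{-3/4})^N\le d^{-N/2}.$$
By Lemma C2(ii), more than $N/4$ entries are wrong with probability at least $1/2$. Each wrong entry costs at least $(|\epsilon|/2)^r$, and $N/p'\ge k/4$. □
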